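# Learning Neuronal Functional Connectivity at the Optimal Rate in Spectral Norm

Claude

*Autonomous unpublished manuscript*

The spread of activity through a neuron ensemble depends on its connectivity matrix as a whole. For $C$ neurons observed over $n$ time bins, Zhang et al. (2016) obtained the error rate $\sqrt{C/n}$ for a single row of this matrix when $C^4/n\to0$. We show that the entire matrix can be estimated at the same rate in spectral norm. We assume Poisson responses, bounded regressors, a fixed history window, an $L_1$ bound on the parameters of each neuron, and an eigenvalue condition on the design. When $n$ is below the order $C\log^4C$, this condition must survive the deletion of $O(\log^4C)$ bins. Sparsity, stationarity and mixing are not required. For one-lag networks without covariates, we verify the eigenvalue condition once $n$ exceeds a constant multiple of $C$, and we prove that the rate is minimax. The estimator that covers this full range does not run in polynomial time. When $n\ge C^{2+\epsilon}$, one least-squares step applied to the estimator of Zhang et al. attains the rate. Without that step, their estimator can lose a factor $\sqrt C$.

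KEY WORDS: Bias correction; Generalized linear model; Minimax rate; Poisson autoregression; Spectral norm; Spike train data.

## 1. INTRODUCTION

Many questions about a neuronal network involve many neurons at once. One may ask which cells act as hubs, how strongly one group of cells drives another, or which activity patterns the network amplifies. These questions concern the columns, block averages and singular values of the connectivity matrix. A bound in the spectral norm $\|\cdot\|_{\rm op}$ controls all of them simultaneously. The usual analysis of the generalized linear model (GLM) bounds one row at a time. Passing from rows to the spectral norm then costs a factor $\sqrt C$, because the errors of different neurons may point in the same direction.

### 1.1 Existing Work

Zhang et al. (2016) fitted a Poisson GLM to each neuron with a sparse group penalty, a method they called SIE-GLM. Their Theorem 1 assumes an $L_1$ bound on the parameters, bounded counts, an eigenvalue condition and $C^4/n\to0$. For a given neuron, it provides a local minimizer with Euclidean error $O_P(\sqrt{C/n})$.

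Later work allowed much larger networks under structural assumptions. Hall, Raskutti, and Willett (2019) treated sparse Bernoulli and inhibitory Poisson autoregressions. Mark, Raskutti, and Willett (2019), whose model is closest to ours, saturated the spike history and covered sparse, group-sparse and low-rank networks. Pandit et al. (2019) studied Bernoulli processes with many lags. For nonlinear systems with additive noise, Jain et al. (2021) removed the mixing assumption and obtained an error of order $C/\sqrt n$, up to logarithms. These bounds are in the Frobenius norm. Recent results on sparse graph recovery include Mossel and Sridhar (2026) and Linkerhägner et al. (2026) for Hawkes processes, and Mathur, Keret, and Shojaie (2026) for latent count models.

Without further structure, the familiar error for one row over an $L_1$ ball is $\min(\sqrt{C/n},n^{-1/4})$, up to logarithms. Frobenius bounds therefore give spectral-norm consistency only when $n\gg C^2$. Spectral-norm bounds of order $\sqrt{C/n}$, up to logarithms, are known for *linear* systems, where least squares has a closed form (Simchowitz et al. 2018; Sarkar and Rakhlin 2019; see Zhou and Tu 2026 for refinements). We know of no such bound for a GLM network.

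### 1.2 Motivation for Our Work

A bias of size $b$ shared by all neurons contributes $b\sqrt C$ to the spectral norm. To reach $\sqrt{C/n}$, the shared bias must be $O(n^{-1/2})$, far below the stochastic error of a row. Both the penalty and the nonlinear link can produce larger biases. We remove them by converting each spike count into a nearly unbiased observation of its log-intensity.

Our contributions, all for bounded regressors and $L_1$-bounded rows, are as follows.

- Under an eigenvalue condition, we estimate the whole matrix at the rate $\sqrt{C/n}$ in spectral norm, with no logarithmic factor. The requirement $C^4/n\to0$ becomes $n\gtrsim C\log^4C$. It disappears if the eigenvalue condition is stable under deletion of a few bins (Theorem 1).
- Under the eigenvalue condition and $n\ge C^{2+\epsilon}$, a closed-form correction of SIE-GLM attains the same rate (Theorem 2).
- For one-lag networks without covariates, we verify the eigenvalue condition for $n\gtrsim C$ and prove a matching lower bound. We also show that uncorrected SIE-GLM can have error of order at least $C/\sqrt n$ (Proposition 1 and Theorem 3).

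Section 2 constructs the estimators, Section 3 states their properties, and Section 4 discusses limitations. Notation, conditions and proofs are in the appendices.

## 2. METHODOLOGICAL DEVELOPMENT

### 2.1 Background of the Spike Train Model

Let $Y_{c,k}$ be the number of spikes of neuron $c$ in bin $k$. Let $s_k\in\mathbb R^{CQ}$ list the saturated past counts $\min(Y_{i,k-q},B_2)$ for $i\le C$ and $1\le q\le Q$. With $M$ extrinsic covariates $X_k$, put
$$x_k=(1,X_k^T,s_k^T)^T\in\mathbb R^p,\qquad p=1+M+CQ .$$
Let $\mathcal F_{k-1}$ be the information available before bin $k$, which includes $x_k$. Given $\mathcal F_{k-1}$, the counts are independent across neurons, and
$$Y_{c,k}\sim\mathrm{Poisson}(e^{a_{c,k}}),\qquad a_{c,k}=\theta_c^{*T}x_k .\tag{2.1}$$
The matrix $\Theta^*\in\mathbb R^{C\times p}$ has rows $\theta_c^{*T}$. Its last $CQ$ columns form the connectivity matrix $\Gamma^*$. We assume $\|\theta_c^*\|_1\le B_1$ and $\|x_k\|_\infty\le B_2$, so that $|a_{c,k}|\le A:=B_1B_2$.

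Saturation follows Mark et al. (2019). Zhang et al. (2016) instead assume that no count exceeds $B_2$, and on that event the two models coincide. They also allow a different window $P$ for a neuron's own history. That case is covered by using $\max(P,Q)$ lags and padding with zeros; our design condition then refers to the padded design.

### 2.2 Proposed Pseudo-Responses and Estimation

Fix an integer $r\ge1$. Let $F(\lambda)=e^\lambda\log\lambda$, and let $F_a$ be its Taylor polynomial of degree $r$ at $\lambda=e^a$. Define
$$z(y,a)=F_a^{(y)}(0),\qquad y=0,1,2,\ldots,$$
which vanishes for $y>r$. If $Y\sim\mathrm{Poisson}(\lambda)$ with $\lambda=e^a$, then
$$E\,z(Y,a')=e^{-\lambda}\sum_{y\ge0}F_{a'}^{(y)}(0)\frac{\lambda^y}{y!}=e^{-\lambda}F_{a'}(\lambda).$$
Since $e^{-\lambda}F(\lambda)=a$, Taylor's theorem gives
$$|E\,z(Y,a')-a|\le K|a'-a|^{r+1}\qquad\text{for }|a|,|a'|\le A+1 .\tag{2.2}$$
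Unbiased estimation of approximating polynomials is a standard device in functional estimation (Jiao et al. 2015; Wu and Yang 2016). Property (2.2) is a form of higher-order orthogonality (Mackey, Syrgkanis, and Zadik 2018).

Given pilot values $\tilde a_{c,k}$, let $Z_k\in\mathbb R^C$ have entries $Z_{c,k}=z(Y_{c,k},\tilde a_{c,k})$. For a set $S$ of omitted bins, define
$$V_S=\sum_{k\notin S}x_kx_k^T,\qquad \hat\Theta_S=\Big(\sum_{k\notin S}Z_kx_k^T\Big)V_S^{-1},\tag{2.3}$$
with a generalized inverse if needed. Write $V=V_\emptyset$.

The simplest pilot comes from the SIE-GLM estimator $\tilde\theta_c$, which minimizes
$$\frac1n\sum_{k=1}^n\big(e^{\theta^Tx_k}-Y_{c,k}\theta^Tx_k\big)+\eta_c\Big[\sum_{i=1}^C\big\{(1-\alpha_c)\sqrt Q\|\gamma^{(i)}\|_2+\alpha_c\|\gamma^{(i)}\|_1\big\}+\|\beta\|_1\Big].\tag{2.4}$$
Here $\gamma^{(i)}$ and $\beta$ are the parts of $\theta$ that multiply the history of neuron $i$ and the covariates. The *corrected SIE-GLM estimator* $\hat\Theta^{+}$ is $\hat\Theta_\emptyset$ computed with $\tilde a_{c,k}=\tilde\theta_c^Tx_k$.

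### 2.3 Proposed Sequential Algorithm for Large Ensembles

For larger $C$ we use a pilot that depends only on the past and rarely makes a large error. It combines defensive forecasting (Vovk, Takemura, and Shafer 2005) with Maurey's approximation of the $L_1$ ball (Pisier 1981), applied at several scales.

Take $r\ge4$, and define
$$\varphi(a)=1-\exp(-e^a),\qquad \mu=\min_{|a|\le A}\varphi'(a)\in(0,1),\qquad \psi(u)=\mathrm{sign}(u)\min\{(|u|-2)_+,1\}.$$
For $0\le j\le J:=\lceil(\log_2n)/(r+1)\rceil$, set $\varepsilon_j=2^{-j}$ and $m_j=\lceil2A^2\varepsilon_j^{-2}\log(4n)\rceil$. A *candidate* $f$ of level $j$ is a sequence of $m_j$ vertices of the ball $\{\|\theta\|_1\le B_1\}\subset\mathbb R^p$. Let $\theta_f$ be their average, and put
$$\pi_f=2^{-j-1}(2p)^{-m_j},\qquad h_{f,k}(a)=\frac{\mu\varepsilon_j}4\,\psi\Big(\frac{\theta_f^Tx_k-a}{\varepsilon_j}\Big).$$
Note that $\sum_f\pi_f\le1$.

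For each neuron $c$, start from the weights $W_{f,0}=\pi_f$ and repeat two steps for $k=1,\ldots,n$.

1. Let $\tilde a_{c,k}$ be the smallest root in $[-A,A]$ of $\sum_fW_{f,k-1}h_{f,k}(a)=0$.
2. Set $W_{f,k}=W_{f,k-1}\big[1+h_{f,k}(\tilde a_{c,k})\{\mathbb I(Y_{c,k}\ge1)-\varphi(\tilde a_{c,k})\}\big]$.

The weights stay positive. A root exists because the sum in step 1 is continuous, nonnegative at $-A$ and nonpositive at $A$.

*2.3.1 Selection of Omitted Bins.* Let $L=\log(2C)\log(2n)$. Put $\ell=0$ if $n\ge CL^2$, and $\ell=\lceil L^2\rceil$ otherwise. Fix $\omega\in[1/C,1]$ and define
$$D=\mathrm{diag}(\omega I_{M+1},I_{CQ}),\qquad |||\Theta|||=\|\Theta D^{1/2}\|_{\rm op}.$$
With the sequential pilot, our estimator is $\hat\Theta=\hat\Theta_{\hat S}$, where $\hat S$ minimizes
$$\Psi(S)=\max\big\{|||\hat\Theta_S-\hat\Theta_{S'}|||:\ S'\supseteq S,\ |S'|\le2\ell\big\}$$
over $|S|\le\ell$. This rule borrows the idea of resilience from robust estimation (Steinhardt, Charikar, and Valiant 2018). No bin is omitted when $n\ge CL^2$.

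## 3. THEORETICAL PROPERTIES

Conditions A1–A2 in Appendix B are the bounds $\|\theta_c^*\|_1\le B_1$ and $\|x_k\|_\infty\le B_2$ in model (2.1), with $M$ and $Q$ fixed. For a constant $\kappa>0$, the eigenvalue condition is the event
$$\mathcal A_\ell=\{V_S\succeq\kappa nD\ \text{ for all }|S|\le2\ell\}.$$

With $\omega=1$, the event $\mathcal A_0$ is Condition A3 of Zhang et al. (2016), and $|||\cdot|||$ is the spectral norm. The weaker choice $\omega=1/C$ matters because of the intercept. In an unconnected network, the average of the $C$ past counts has variance $O(1/C)$, so it is nearly collinear with the intercept and the condition with $\omega=1$ fails as $C$ grows. For every $\omega$, the connectivity block satisfies
$$\|\hat\Gamma-\Gamma^*\|_{\rm op}\le|||\hat\Theta-\Theta^*||| .$$

Theorem 1 shows that the whole network can be learned at the rate previously obtained for one neuron.

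**Theorem 1.** *Assume Conditions A1–A2, and use the estimator of Section 2.3 with $r\ge4$. There is a constant $K$ such that, for all $n,C\ge2$ and $t\ge0$,*
$$P\Big(\mathcal A_\ell\cap\Big\{|||\hat\Theta-\Theta^*|||>K\sqrt{\frac{C+t}n}\Big\}\Big)\le e^{-t}+\frac1n .$$
*Also, on $\mathcal A_0$ and outside an event of the same probability, every row of $(\hat\Theta_\emptyset-\Theta^*)D^{1/2}$ has Euclidean norm at most $K\sqrt{(C+t)/n}$.*

Under the eigenvalue condition of Zhang et al. (2016), the first statement gives $\|\hat\Theta-\Theta^*\|_{\rm op}=O_P(\sqrt{C/n})$ whenever $n\ge CL^2$. The second gives their row-wise rate for all neurons simultaneously, with no growth condition on $C$.

Theorem 2 gives a computable estimator in a range that contains $C^4/n\to0$.

**Theorem 2.** *Assume Conditions A1–A2. Fix $\epsilon>0$ and an integer $r>1/\epsilon$. Let the possibly data-dependent tuning parameters satisfy $\alpha_c\in[0,1]$ and $0\le\eta_c\le B_3\sqrt{(\log n)/n}$. There are constants $K$ and $n_0$ such that the following holds for $n\ge\max(n_0,C^{2+\epsilon})$ and $t\ge0$. On $\mathcal A_0$ and outside an event of probability $e^{-t}+1/n$, each criterion (2.4) has a unique minimizer, and*
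$$|||\hat\Theta^+-\Theta^*|||\le K\sqrt{(C+t)/n}.$$

By the *one-lag model* we mean (2.1) with $Q=1$, $M=0$ and an arbitrary fixed initial state. In this model the eigenvalue condition need not be assumed.

**Proposition 1.** *In the one-lag model under Conditions A1–A2, take $\omega=1/C$. There are $\kappa,K>0$, depending only on $B_1$ and $B_2$, such that $P(\mathcal A_\ell)\ge1-e^{-n/K}$ whenever $n\ge KC$.*

Theorem 3 shows that the rate cannot be improved and that the correction is needed.

**Theorem 3.** *In the one-lag model there is a constant $K$, depending only on $B_1$ and $B_2$, with the following properties.*

*(a) For all $n,C\ge2$ and every estimator $\check\Gamma$, some network satisfying Condition A1, with at most one input per neuron, has*
$$P\big(\|\check\Gamma-\Gamma^*\|_{\rm op}\ge K^{-1}\sqrt{C/n}\big)\ge1/7 .$$

*(b) Let $C\to\infty$ through even values, $n\ge C^4$ and $\eta_c=n^{-1/2}$. For some networks satisfying Condition A1, the uncorrected SIE-GLM estimator obeys*
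$$P\big(\|\tilde\Gamma-\Gamma^*\|_{\rm op}\ge K^{-1}C/\sqrt n\big)\to1 .$$

For the one-lag model, Theorem 1, Proposition 1 and Theorem 3(a) identify $\sqrt{C/n}$ as the minimax rate in probability for $n\ge KC$. In particular, uniformly consistent estimation of $\Gamma^*$ in spectral norm is possible if and only if $C/n\to0$. The constant $B_1$ may be arbitrarily large, so no weak-coupling assumption is involved.

## 4. DISCUSSION

A spectral-norm error of order $\sqrt{C/n}$ bounds the error of every singular value, and of every neuron's incoming and outgoing weights, by the same order. It also controls the average weight, at any lag, from a group $G_1$ of neurons to a group $G_2$. That error is $O_P(\sqrt{C/(n|G_1||G_2|)})$ uniformly over all groups, including groups chosen from the data.

Several limitations remain. The sequential pilot requires $B_1$ and maintains $\exp\{O(n^{2/(r+1)}\log^2n)\}$ weights, so Theorem 1 describes what is statistically possible. We do not know whether polynomial time suffices throughout $C\lesssim n\lesssim C^2$. With several lags or with covariates, the eigenvalue condition remains an assumption. The correction uses the Poisson law and not only its mean, its output is not sparse, and our constants grow quickly with $B_1B_2$ and $r$. We have not studied its numerical performance.

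## REFERENCES

Abbasi-Yadkori, Y., Pál, D., and Szepesvári, C. (2011), "Improved Algorithms for Linear Stochastic Bandits," *Advances in Neural Information Processing Systems*, 24.

Hall, E. C., Raskutti, G., and Willett, R. (2019), "Learning High-Dimensional Generalized Linear Autoregressive Models," *IEEE Transactions on Information Theory*, 65; arXiv:1605.02693.

Jain, P., Kowshik, S. S., Nagaraj, D., and Netrapalli, P. (2021), "Near-Optimal Offline and Streaming Algorithms for Learning Non-Linear Dynamical Systems," arXiv:2105.11558.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015), "Minimax Estimation of Functionals of Discrete Distributions," *IEEE Transactions on Information Theory*, 61, 2835–2885.

Linkerhägner, J., Bortolasi, M., Baldassari, L., de Hoop, M. V., and Dokmanić, I. (2026), "On Minimal Observation Time for Recovering Latent Hawkes Networks," arXiv:2605.08400.

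Mackey, L., Syrgkanis, V., and Zadik, I. (2018), "Orthogonal Machine Learning: Power and Limitations," *International Conference on Machine Learning*.

Mark, B., Raskutti, G., and Willett, R. (2019), "Network Estimation From Point Process Data," *IEEE Transactions on Information Theory*, 65; arXiv:1802.04838.

Mathur, S., Keret, N., and Shojaie, A. (2026), "Sparse Directed Network Recovery From Multivariate Count Time Series," arXiv:2610.39236.

Mossel, E., and Sridhar, A. (2026), "Detecting Mutual Excitations in Non-Stationary Hawkes Processes," arXiv:2601.11717.

Pandit, P., Sahraee-Ardakan, M., Amini, A. A., Rangan, S., and Fletcher, A. K. (2019), "High-Dimensional Bernoulli Autoregressive Process With Long-Range Dependence," arXiv:1903.09631.

Pisier, G. (1981), "Remarques sur un Résultat non Publié de B. Maurey," *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Sarkar, T., and Rakhlin, A. (2019), "Near Optimal Finite Time Identification of Arbitrary Linear Dynamical Systems," *International Conference on Machine Learning*.

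Simchowitz, M., Mania, H., Tu, S., Jordan, M. I., and Recht, B. (2018), "Learning Without Mixing: Towards a Sharp Analysis of Linear System Identification," *Conference on Learning Theory*.

Steinhardt, J., Charikar, M., and Valiant, G. (2018), "Resilience: A Criterion for Learning in the Presence of Arbitrary Outliers," *Innovations in Theoretical Computer Science*.

Tropp, J. A. (2011), "Freedman's Inequality for Matrix Martingales," *Electronic Communications in Probability*, 16, 262–270.

Tsybakov, A. B. (2009), *Introduction to Nonparametric Estimation*, New York: Springer.

Vovk, V., Takemura, A., and Shafer, G. (2005), "Defensive Forecasting," *Artificial Intelligence and Statistics*.

Wu, Y., and Yang, P. (2016), "Minimax Rates of Entropy Estimation on Large Alphabets via Best Polynomial Approximation," *IEEE Transactions on Information Theory*, 62, 3702–3720.

Zhang, C., Chai, Y., Guo, X., Gao, M., Devilbiss, D., and Zhang, Z. (2016), "Statistical Learning of Neuronal Functional Connectivity," *Technometrics*, 58, 350–359.

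Zhou, Y., and Tu, S. (2026), "CLT-Optimal Parameter Error Bounds for Linear System Identification," arXiv:2604.21270.

## Appendix A: List of Notations and Symbols

- $\|v\|_G=(v^TGv)^{1/2}$ for a positive definite matrix $G$.
- $\preceq$: the positive semidefinite order.
- $E_{k-1}$: expectation given $\mathcal F_{k-1}$.
- $K$: a positive constant that may change from line to line. It depends at most on $B_1,B_2,B_3,M,Q,r,\kappa,\epsilon$, and never on $n,C,t,\omega$ or $\Theta^*$.

## Appendix B: Proofs of Results in Section 3

**Conditions.** The data follow (2.1), with $M$ and $Q$ fixed.

- A1. $\|\theta_c^*\|_1\le B_1$ for every $c$, where $B_1>0$.
- A2. $\|x_k\|_\infty\le B_2$ for every $k$, where $B_2\ge1$.

Since $\mathrm{tr}(D^{-1})\le(M+1+Q)C$, every $v\in\mathbb R^p$ satisfies $\|v\|_{D^{-1}}\le K\sqrt C\|v\|_\infty$ and $\|v\|_1\le K\sqrt C\|v\|_D$. Hence, on $\mathcal A_0$,
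$$\|v\|_{V^{-1}}\le K\sqrt{C/n}\,\|v\|_\infty,\qquad\|v\|_1\le K\sqrt{C/n}\,\|v\|_V .\tag{B.1}$$
Whenever $V_S\succeq\kappa nD$, definition (2.3) gives
$$|||\hat\Theta_S-\Theta^*|||\le(\kappa n)^{-1/2}\Big\|\sum_{k\notin S}(Z_k-\Theta^*x_k)x_k^TV_S^{-1/2}\Big\|_{\rm op}.\tag{B.2}$$
We also use that the matrix with rows $x_k^TV_S^{-1/2}$, $k\notin S$, has orthonormal columns.

**Lemma 1.** *Let $y_k\in\mathbb R^p$ be $\mathcal F_{k-1}$-measurable with $\|y_k\|_\infty\le B_2$, and put $U=\sum_{k\le n}y_ky_k^T$. Let $e_k\in\mathbb R^C$ be $\mathcal F_k$-measurable. Suppose that, given $\mathcal F_{k-1}$, its coordinates are independent, centered and bounded in absolute value by $b$. Then, with probability at least $1-e^{-t}$,*
$$\Big\|\sum_ke_ky_k^T(nD+U)^{-1/2}\Big\|_{\rm op}\le Kb\sqrt{C+t},$$
*where $K$ does not depend on $\kappa$. If also $U\succeq\kappa nD$, then $nD+U$ may be replaced by $U$ at the cost of a factor $(1+1/\kappa)^{1/2}$.*

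*Proof.* For a unit vector $u$, Hoeffding's lemma gives $E_{k-1}\exp(\nu u^Te_k)\le\exp(\nu^2b^2/2)$ for all real $\nu$. Under this condition, Theorem 1 of Abbasi-Yadkori, Pál, and Szepesvári (2011) states that, with probability at least $1-e^{-s}$,
$$\Big\|\sum_k(u^Te_k)y_k\Big\|^2_{(nD+U)^{-1}}\le b^2\big[2s+\log\det\{I+(nD)^{-1}U\}\big].$$
The log-determinant is at most $\mathrm{tr}\{(nD)^{-1}U\}\le KC$. Take $s=t+C\log5$ and apply a union bound over a $1/2$-net of the unit sphere with at most $5^C$ points. The spectral norm is at most twice the maximum over the net. The last claim follows from $nD+U\preceq(1+1/\kappa)U$. ∎

**Lemma 2.** *For the pilot of Section 2.3, with probability at least $1-1/n$,*
$$\max_{c\le C}\sum_{k=1}^n|\tilde a_{c,k}-a_{c,k}|^{r+1}\le KL .$$

*Proof.* Fix $c$ and drop it from the notation. Write $\delta_k=a_k-\tilde a_k$ and $h_{f,k}=h_{f,k}(\tilde a_k)$. By step 1 of the algorithm, $\sum_fW_{f,k}$ does not change with $k$. Therefore $W_{f,n}\le1$ for every $f$.

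Define the $\mathcal F_{k-1}$-measurable quantity
$$g_{f,k}=h_{f,k}\{\varphi(a_k)-\varphi(\tilde a_k)\}-2h_{f,k}^2 .$$
We have $E_{k-1}\mathbb I(Y_k\ge1)=\varphi(a_k)$, and $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$. Thus
$$E_{k-1}(W_{f,k-1}/W_{f,k})\le1-g_{f,k}\le e^{-g_{f,k}} .$$
It follows that $(\pi_f/W_{f,k})\exp(\sum_{i\le k}g_{f,i})$ is a supermartingale starting at 1. As $W_{f,n}\le1$, we get $E\exp(\sum_kg_{f,k})\le1/\pi_f$. Markov's inequality and $\sum_f\pi_f\le1$ now show that, with probability at least $1-1/(Cn)$,
$$\sum_kg_{f,k}\le2\log(1/\pi_f)+\log(Cn)\le K\varepsilon_j^{-2}L\tag{B.3}$$
for all levels $j$ and all candidates $f$ of level $j$.

Fix a realization satisfying (B.3), and fix $j$. By A1, $\theta^*$ is the mean of a distribution on the vertices of the $L_1$ ball. Draw $m_j$ independent vertices from this distribution to form $f$. By Hoeffding's inequality, the probability over these draws that $\max_k|\theta_f^Tx_k-a_k|>\varepsilon_j$ is at most $2n\exp\{-m_j\varepsilon_j^2/(2A^2)\}\le1/2$. So some $f$ of level $j$ satisfies
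$$\max_k|\theta_f^Tx_k-a_k|\le\varepsilon_j .$$
This $f$ depends on the data, which is allowed because (B.3) holds for all candidates.

If $h_{f,k}\ne0$, then $|\theta_f^Tx_k-\tilde a_k|>2\varepsilon_j$. In that case $\delta_k$ has the sign of $h_{f,k}$ and $|\delta_k|>\varepsilon_j$. Since $|h_{f,k}|\le\mu\varepsilon_j/4$, for every $k$ we obtain
$$g_{f,k}\ge\mu\varepsilon_j|h_{f,k}|-2h_{f,k}^2\ge\tfrac12\mu\varepsilon_j|h_{f,k}|\ge0 .$$
If $|\delta_k|\ge4\varepsilon_j$, then $|\theta_f^Tx_k-\tilde a_k|\ge3\varepsilon_j$. Hence $|h_{f,k}|=\mu\varepsilon_j/4$ and $g_{f,k}\ge\mu^2\varepsilon_j^2/8$. Comparison with (B.3) yields
$$\#\{k:|\delta_k|\ge4\varepsilon_j\}\le KL\varepsilon_j^{-4},\qquad0\le j\le J .$$

Split the bins according to whether $|\delta_k|$ lies in $[4,2A]$, in $[4\varepsilon_j,8\varepsilon_j)$ for some $1\le j\le J$, or below $4\varepsilon_J$. Since $r\ge4$ and $\varepsilon_J^{r+1}\le1/n$,
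$$\sum_k|\delta_k|^{r+1}\le KL\sum_{j=0}^J\varepsilon_j^{r-3}+n(4\varepsilon_J)^{r+1}\le KL .$$
A union bound over $c$ completes the proof. ∎

**Proof of Theorem 1.** We may assume $n\ge p>C$, since otherwise $\mathcal A_0$ is empty. Write
$$Z_k-\Theta^*x_k=e_k+b_k,\qquad e_k=Z_k-E_{k-1}Z_k .$$
The pilot values for bin $k$ are $\mathcal F_{k-1}$-measurable and lie in $[-A,A]$. Hence $e_k$ satisfies the assumptions of Lemma 1 with a constant bound. By (2.2) and Lemma 2, with probability at least $1-1/n$,
$$\max_c\sum_k|b_{c,k}|\le KL .\tag{B.4}$$

*No omitted bins.* On $\mathcal A_0$, Lemma 1 bounds $\|\sum_ke_kx_k^TV^{-1/2}\|_{\rm op}$ by $K\sqrt{C+t}$, except with probability $e^{-t}$. By (B.1) and (B.4), row $c$ of $\sum_kb_kx_k^TV^{-1/2}$ has norm at most
$$\sum_k|b_{c,k}|\,\|x_k\|_{V^{-1}}\le KL\sqrt{C/n}.\tag{B.5}$$
Because $L\le\log^2(2n)\le K\sqrt n$, this is at most $K\sqrt C$. The row-wise version of (B.2) then proves the second statement of the theorem.

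If $n\ge CL^2$, the right side of (B.5) is at most $K$. The bias matrix then has Frobenius norm at most $K\sqrt C$, and (B.2) proves the first statement.

*The case $n<CL^2$.* Here $\ell=\lceil L^2\rceil$ and $C>n/\log^4(2n)$. There are at most $(n+1)^{2\ell}$ sets $S$ with $|S|\le2\ell$, and
$$2\ell\log(n+1)\le K\log^5(2n)\le KC .$$
Apply Lemma 1 to each such deterministic set, with $y_k=x_k\mathbb I(k\notin S)$. By a union bound, on $\mathcal A_\ell$ and except with probability $e^{-t}$,
$$\max_{|S|\le2\ell}\Big\|\sum_{k\notin S}e_kx_k^TV_S^{-1/2}\Big\|_{\rm op}\le K\sqrt{C+t}.\tag{B.6}$$

Let $S^*$ consist of $\ell$ bins with the largest values of $\|b_k\|_1$. By (B.4), $\sum_k\|b_k\|_1\le KCL$, so $\|b_k\|_1\le KCL/\ell$ for $k\notin S^*$. The squared spectral norm of a matrix is at most its largest absolute row sum times its largest absolute column sum. For every $S\supseteq S^*$ with $|S|\le2\ell$, this gives
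$$\Big\|\sum_{k\notin S}b_kx_k^TV_S^{-1/2}\Big\|^2_{\rm op}\le\big\|(b_k)_{k\notin S}\big\|^2_{\rm op}\le KL\cdot\frac{KCL}\ell\le KC .$$
Together with (B.2) and (B.6), all these sets satisfy
$$|||\hat\Theta_S-\Theta^*|||\le\rho:=K\sqrt{(C+t)/n}.$$

In particular, $\Psi(\hat S)\le\Psi(S^*)\le2\rho$. The set $S'=\hat S\cup S^*$ has at most $2\ell$ elements, so
$$|||\hat\Theta_{\hat S}-\Theta^*|||\le|||\hat\Theta_{\hat S}-\hat\Theta_{S'}|||+|||\hat\Theta_{S'}-\Theta^*|||\le3\rho .\qquad∎$$

The next lemma refines the localization argument of Zhang et al. (2016).

**Lemma 3.** *Under the assumptions of Theorem 2, on $\mathcal A_0$ and outside an event of probability $2n^{-2}$, each criterion (2.4) has a unique minimizer. Moreover, $w_c=\tilde\theta_c-\theta_c^*$ satisfies*
$$\|w_c\|_V\le K\sqrt{C\log n},\qquad\|w_c\|_1\le KC\sqrt{(\log n)/n}\le1/B_2 .$$

*Proof.* Let $U_c=\sum_k(Y_{c,k}-e^{a_{c,k}})x_k$. For $|\nu|\le1$,
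$$E_{k-1}\exp\{\nu(Y_{c,k}-e^{a_{c,k}})\}\le\exp(e^A\nu^2).$$
Apply Chernoff's bound to each coordinate of $U_c$, with parameter $B_2^{-1}\sqrt{(\log n)/n}$. For $n\ge n_0$ there are $Cp\le n^2$ coordinates in all. Hence
$$\max_c\|U_c\|_\infty\le B_2(e^A+4)\sqrt{n\log n},$$
except with probability $2n^{-2}$.

The penalty in (2.4) is a seminorm bounded by $\eta_c\sqrt Q\|\cdot\|_1$. Also $e^u-1-u\ge u^2/3$ for $|u|\le1$. If $\|w\|_1\le1/B_2$, moving from $\theta_c^*$ to $\theta_c^*+w$ therefore increases $n$ times the criterion by at least
$$\tfrac13e^{-A}\|w\|_V^2-K\sqrt{n\log n}\,\|w\|_1\ \ge\ \tfrac13e^{-A}\|w\|_V^2-K\sqrt{C\log n}\,\|w\|_V ,$$
where we used (B.1).

The right side is positive on the ellipsoid $\|w\|_V=K_1\sqrt{C\log n}$ for a large constant $K_1$. On this ellipsoid, (B.1) gives $\|w\|_1\le KC\sqrt{(\log n)/n}$, which is at most $1/B_2$ for $n\ge n_0$. The criterion is strictly convex on $\mathcal A_0$, so it has a unique global minimizer, and this lies inside the ellipsoid. The argument is unchanged if padded coefficients are constrained to be zero. ∎

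**Lemma 4.** *Let $\zeta_k$ be scalar martingale differences with $|\zeta_k|\le b$, and let $s>0$. On $\mathcal A_0$ and outside an event of probability $2pe^{-s}$,*
$$\Big\|V^{-1/2}\sum_k\zeta_kx_kx_k^TV^{-1/2}\Big\|_{\rm op}\le Kb\sqrt{Cs/n}.$$

*Proof.* By scaling, take $b=1$. Put $H_k=D^{-1/2}x_kx_k^TD^{-1/2}$, so that $H_k^2\preceq KCH_k$. Hoeffding's lemma, applied to each eigenvalue of $H_k$, gives $\log E_{k-1}e^{\nu\zeta_kH_k}\preceq\nu^2H_k^2/2$.

We use the following result from Tropp (2011, sec. 2). If adapted symmetric $p\times p$ matrices $G_k$ and predictable matrices $R_k$ satisfy $\log E_{k-1}e^{G_k}\preceq R_k$, then $E\,\mathrm{tr}\exp\{\sum_k(G_k-R_k)\}\le p$. By Markov's inequality, for fixed $\nu>0$ and except with probability $pe^{-s}$,
$$\sum_k\zeta_kH_k\preceq K\nu C\sum_kH_k+\frac s\nu I\preceq\Big(K\nu C+\frac s{\nu\kappa n}\Big)\sum_kH_k\quad\text{on }\mathcal A_0 .$$
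Take $\nu=\sqrt{s/(Cn)}$, and repeat the argument for $-\zeta_k$. ∎

**Proof of Theorem 2.** Work on $\mathcal A_0$ and on the event of Lemma 3. Put $\delta_{c,k}=w_c^Tx_k$, so that $|\delta_{c,k}|\le1$. Taylor expansion in the second argument of $z$ gives
$$Z_{c,k}-a_{c,k}=e_{c,k}+\sum_{j=1}^r\zeta^{(j)}_{c,k}\delta_{c,k}^j+R_{c,k},\qquad|R_{c,k}|\le K|\delta_{c,k}|^{r+1},$$
where
$$e_{c,k}=z(Y_{c,k},a_{c,k})-a_{c,k},\qquad\zeta_{c,k}^{(j)}=\partial_a^jz(Y_{c,k},a_{c,k})/j!\,.$$

These variables are bounded, since only $y\le r$ contributes to $z$. By (2.2), the smooth function $a'\mapsto E\,z(Y,a')-a$ and its first $r$ derivatives vanish at $a'=a$. Thus $e_{c,k}$ and $\zeta_{c,k}^{(j)}$ are martingale differences, and they do not involve the pilot. Lemma 1 gives
$$\Big\|\sum_ke_kx_k^TV^{-1/2}\Big\|_{\rm op}\le K\sqrt{C+t},$$
except with probability $e^{-t}$.

For $I=(i_1,\ldots,i_{j-1})\in\{1,\ldots,p\}^{j-1}$, let $x_{k,I}$ and $w_{c,I}$ be the products of the corresponding coordinates, with empty products equal to 1. Then
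$$\sum_k\zeta_{c,k}^{(j)}\delta_{c,k}^jx_k=\sum_Iw_{c,I}\Big(\sum_k\zeta_{c,k}^{(j)}x_{k,I}\,x_kx_k^T\Big)w_c .$$
Apply Lemma 4 to the sequences $\zeta_{c,k}^{(j)}x_{k,I}$ for all $(c,j,I)$, with $s=(r+3)\log n$. The total failure probability is at most $2rn^{-2}$. Since $\sum_I|w_{c,I}|=\|w_c\|_1^{j-1}\le1$,
$$\Big\|\sum_k\zeta_{c,k}^{(j)}\delta_{c,k}^jx_k\Big\|_{V^{-1}}\le K\sqrt{\frac{C\log n}n}\,\|w_c\|_V\le\frac{KC\log n}{\sqrt n}.$$

For the remainder,
$$\Big\|\sum_kR_{c,k}x_k\Big\|_{V^{-1}}\le\Big(\sum_kR_{c,k}^2\Big)^{1/2}\le K\|w_c\|_1^r\|w_c\|_V\le K\Big(\frac{C^2\log n}n\Big)^{r/2}\sqrt{C\log n}.$$
The last two bounds tend to zero uniformly over $C\le n^{1/(2+\epsilon)}$, because $r\epsilon>1$ implies $(2r+1)/(2+\epsilon)<r$. For $n\ge n_0$, these terms together contribute at most 1 to the norm of each row, and hence at most $\sqrt C$ to the spectral norm. Inequality (B.2) gives the result, since $(2+2r)n^{-2}\le1/n$ for $n\ge n_0$. ∎

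**Proof of Proposition 1.** We separate the predictable part of the design from its innovation, as in Sarkar and Rakhlin (2019) and Jain et al. (2021). For $k\ge2$, write $s_k=\bar s_k+\xi_k$ with $\bar s_k=E_{k-2}s_k$, and put $\bar x_k=(1,\bar s_k^T)^T$. Given $\mathcal F_{k-2}$, the coordinates of $\xi_k$ are independent, centered and bounded by $B_2$. Their variances are at least a constant $\sigma^2>0$, because all intensities lie in $[e^{-A},e^A]$.

Fix $S$ with $|S|\le2\ell$, and let $\mathcal T=\{2,\ldots,n\}\setminus S$. Since $\ell\le K\log^4(2n)$, we have $|\mathcal T|\ge n/2$ for large $n$.

For a unit vector $w$, the variable $w^T\xi_k$ is conditionally sub-Gaussian with parameter $B_2$, so its square is conditionally subexponential. Bernstein's inequality for martingales gives
$$P\Big(\Big|\sum_{k\in\mathcal T}\{(w^T\xi_k)^2-E_{k-2}(w^T\xi_k)^2\}\Big|>\sigma^2n/8\Big)\le2e^{-n/K}.$$
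A union bound over a $1/4$-net with at most $9^C$ points shows that
$$\sum_{k\in\mathcal T}\xi_k\xi_k^T\succeq(\sigma^2n/4)I,\tag{B.7}$$
except with probability $2\cdot9^Ce^{-n/K}$.

For $v=(v_0,w^T)^T$, define $G(v)=\sum_{k\in\mathcal T}(v^T\bar x_k)^2+n\|w\|_2^2$. Summing the inequality $v_0^2\le2(v^T\bar x_k)^2+2B_2^2C\|w\|_2^2$ over $\mathcal T$ gives
$$n\|v\|_D^2=nv_0^2/C+n\|w\|_2^2\le KG(v).\tag{B.8}$$

Apply Lemma 1, with the filtration shifted by one bin, to $\xi_k$ and $\bar x_k\mathbb I(k\in\mathcal T)$. By (B.8), except with probability $e^{-t}$ and for all $v$,
$$\Big|\sum_{k\in\mathcal T}(w^T\xi_k)(v^T\bar x_k)\Big|\le K\sqrt{C+t}\,\|w\|_2\sqrt{G(v)}\le K\sqrt{(C+t)/n}\;G(v).$$
Expanding $(v^T\bar x_k+w^T\xi_k)^2$ and using (B.7), we obtain
$$v^TV_Sv\ge\big\{\min(1,\sigma^2/4)-K\sqrt{(C+t)/n}\big\}G(v).$$

Take $t$ to be a small constant multiple of $n$, and take $n/C$ large. Then (B.8) gives $V_S\succeq\kappa nD$ with failure probability at most $e^{-n/K}$. The union bound over $S$ costs a factor $(n+1)^{2\ell}\le\exp\{K\log^5(2n)\}$, which is absorbed by enlarging $K$. ∎

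**Proof of Theorem 3.** *(a)* Let $b=n^{-1/2}\min\{B_1,1/(2B_2)\}$. For $\tau=(\tau_2,\ldots,\tau_C)\in\{0,1\}^{C-1}$, give neuron $c\ge2$ the weight $b\tau_c$ from neuron 1, and set all other parameters to zero.

Changing one coordinate of $\tau$ changes the conditional law of only one neuron. For $0\le u\le1$,
$$\mathrm{KL}\{\mathrm{Poisson}(1),\mathrm{Poisson}(e^u)\}=e^u-1-u\le u^2 .$$
By the chain rule, two neighboring trajectory laws have divergence at most $nb^2B_2^2\le1/4$. By Pinsker's inequality, their total variation distance is below $1/2$.

Decode $\tau$ by rounding the first column of $\check\Gamma$ to $\{0,b\}$, and let $H$ be the number of errors. Assouad's lemma (Tsybakov 2009, Theorem 2.12) gives $EH\ge(C-1)/4$ for some $\tau$. As $H\le C-1$, it follows that $P\{H\ge(C-1)/8\}\ge1/7$. On this event the first column of $\check\Gamma-\Gamma^*$ has norm at least $(b/2)\sqrt{(C-1)/8}$, which proves (a).

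*(b)* Let $C=2m$. Neurons $1,\ldots,m$ are sources, with all parameters zero. Each remaining neuron is a target, with weight $B_1/m$ from every source and all other parameters zero. The targets share the intensity $\lambda_k=\prod_{i\le m}\exp(B_1s_{k,i}/m)$.

Take $\omega=1/C$. By Proposition 1 and Lemma 3, with probability tending to one,
$$\max_c\|w_c\|_D\le K\sqrt{C(\log n)/n}=o(1/C).$$
On this event all estimated weights from sources to targets are positive.

For $k\ge2$, the source coordinates of $s_k$ are iid and independent of $\mathcal F_{k-2}$. They remain iid under the measure tilted by $\lambda_k$, say with mean $\mu_0$ and variance $\sigma_0^2$. Put
$$y_k=m^{-1/2}\sum_{i\le m}(s_{k,i}-\mu_0),\qquad\chi=\sigma_0^2E\lambda_2\in(0,K].$$
Let $\bar v\in\mathbb R^p$ equal $m^{-1/2}$ on the source coordinates and zero elsewhere. Then $|y_k|\le K\sqrt C$. For $k\ge2$ we have $Ey_k^2\le e^A\chi$, and conditional independence of sources and targets gives
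$$E_{k-2}(\lambda_ky_kx_k)=\chi\bar v .$$
By orthogonality of martingale differences, $R=\sum_k\lambda_ky_kx_k-n\chi\bar v$ satisfies $E\|R\|^2_{D^{-1}}\le KnC$.

When $Q=1$, the penalty is $\eta_c$ times the $L_1$ norm of the weights, and the intercept is unpenalized. For a target $c$, the first-order conditions for the intercept and the source weights therefore imply
$$\sum_k\big(\lambda_ke^{w_c^Tx_k}-Y_{c,k}\big)y_k=-n\eta_c\sqrt m=-\sqrt{nm}.$$
Expanding the exponential yields
$$n\chi\,\bar v^Tw_c=-\sqrt{nm}+\sum_k(Y_{c,k}-\lambda_k)y_k-R^Tw_c+O\big(\sqrt C\,\|w_c\|_V^2\big).$$

Average this identity over the targets. The last three terms are $O_P(\sqrt n)$, $O_P(C\sqrt{\log n})$ and $O_P(C^{3/2}\log n)$, respectively. Each is $o_P(\sqrt{nm})$. Consequently
$$\|\tilde\Gamma-\Gamma^*\|_{\rm op}\ge\Big|m^{-1/2}\sum_{c>m}\bar v^Tw_c\Big|=\frac m{\chi\sqrt n}\{1+o_P(1)\},$$
which proves (b). ∎
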